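# Dictatorship Theorems for Monotone Random Mechanisms in Multiple Assignment Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study random mechanisms that allocate indivisible objects to agents with lexicographic preferences, each of whom may receive several objects. A mechanism is *monotone* if no allocation loses probability when it rises in every agent's preferences. Assuming neither quotas nor fairness, we show that a monotone mechanism is neutral and ex post efficient if and only if it is an *uncontested draft*. In such a draft, an agent never picks again once someone prefers one of her objects to one of his own. We deduce that every monotone, ex post efficient and strategyproof mechanism that is neutral or anonymous is a random sequential dictatorship. When each agent has a fixed positive quota, monotonicity and ex post efficiency alone force this conclusion exactly when at most one quota equals one. This last result extends to responsive preferences. For equal quotas, the random serial dictatorship quota mechanism is the only monotone, ex post efficient and envyfree mechanism.

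## 1 Introduction

Courses, tasks and players are often allocated without money, several to each recipient. For deterministic mechanisms, incentives and efficiency leave little choice in such problems. Pápai [16,17], Ehlers and Klaus [9] and Hatfield [12] showed, in different models, that agents must be served one after another, each taking her whole bundle in one turn. Hosseini and Larson [13] treated lexicographic preferences with arbitrary quotas. They showed that strategyproofness, non-bossiness, neutrality and efficiency characterize serial dictatorship quota mechanisms.

Dictatorships are unfair, so planners randomize. The deterministic theorems do not say what randomization makes possible, because a strategyproof random mechanism need not be a lottery over strategyproof deterministic ones [18]. In voting, Gibbard's random dictatorship theorem [11] fills this gap. For multiple assignment, Hosseini and Larson asked whether their random serial dictatorship quota mechanisms (RSDQ) are the only ones that are strategyproof, ex post efficient and fair.

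Behind their question lies a broader one: what is the random counterpart of the dictatorship theorems? We answer it for mechanisms satisfying Basteck's probabilistic monotonicity [4]. Every lottery over strategyproof, non-bossy mechanisms has this property. For monotone, ex post efficient mechanisms under lexicographic preferences, we prove the following.

- The neutral mechanisms are exactly the monotone uncontested drafts (Theorem 1). No quota, fairness or further incentive condition is assumed. Even without neutrality, every realized allocation is an outcome of a serial dictatorship quota mechanism (Corollary 1).
- A strategyproof mechanism is a random sequential dictatorship if it is neutral, or anonymous, or never gives single objects to two agents (Theorem 2).
- With fixed positive quotas, at most one of which equals one, every mechanism is a random sequential dictatorship, with no further assumption. The condition on quotas is sharp (Theorem 3).
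- With equal quotas, equal treatment of equals singles out RSDQ (Theorem 4).

The last two results extend to responsive preferences (Corollary 3).

## 2 Related Work

When each agent receives one object, Svensson [20] showed that strategyproof, non-bossy and neutral deterministic mechanisms are serial dictatorships. Without neutrality, trading mechanisms appear [15,19]. For multiple objects, Babaioff and Manaker Morag [2] removed efficiency from the characterization in [13]. Their mechanisms are also deterministic. Budish and Cantillon [7] document the welfare cost of dictatorial course allocations.

The closest work is by Basteck [4]. With one object per agent, he showed that monotonicity, ex post efficiency and equal treatment of equals characterize random serial dictatorship (RSD). This implies Bade's theorem [3] on random relabeling of agents. Demeulemeester and Klaus [8] weakened the efficiency requirement. Monotonicity cannot be replaced by strategyproofness [5,6,10]. Alva, Heo and Manjunath [1] characterize a class of random mechanisms under a stronger efficiency notion.

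Our Theorems 1–3 do not require equal treatment, so they describe whole classes of mechanisms. We know of no earlier form of Theorem 1, even for one object per agent.

Three devices in our proofs appear in earlier work. The dummy agent is from [2]. Moving the last chosen object to the bottom of all rankings is used in [4]. Alternating sums over adjacent swaps are used by Miyashita, Nakamura and Okamoto [14].

## 3 The Model

There is a set $N$ of $n$ agents and a set $M$ of $m$ objects. Agent $i$ has a strict ranking $\succ_i$ of $M$. She compares bundles *lexicographically*: $X\succ_i X'$ if her best object in the symmetric difference lies in $X$.

An *allocation* $A$ consists of disjoint, possibly empty bundles $A_i$. We write $|A|$ for the number of assigned objects. A *mechanism* $\pi$ chooses $A$ at profile $\succ$ with probability $\pi(A\mid\succ)$. It is *complete* if it always assigns all objects.

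### 3.1 Properties

An allocation $A$ is *efficient* if no allocation of $|A|$ objects Pareto dominates it. This is the Pareto C-efficiency of [13], with $C=|A|$. A mechanism is *ex post efficient* if it chooses only efficient allocations.

**Definition 1 (Monotonicity [4]).** A mechanism is *monotone* if $\pi(A\mid\succ')\ge\pi(A\mid\succ)$ whenever $X\succ'_iA_i$ implies $X\succ_iA_i$ for all agents $i$ and bundles $X$.

Deterministic strategyproof, non-bossy mechanisms are monotone [13,20], and fixed lotteries preserve monotonicity.

**Definition 2 (Strategyproofness).** A mechanism is *strategyproof* if, for every $t$, no misreport raises the expected number of her $t$ best objects that an agent receives.

This is the usual stochastic dominance notion. Applied in both directions, it shows that two reports ranking $z$ last give the agent the same probability of $z$.

A mechanism is *neutral* if it commutes with renaming objects, and *anonymous* if it commutes with renaming agents. It *treats equals equally* if agents with the same ranking receive each object with the same probability. It is *envyfree* if no agent lexicographically prefers another agent's vector of these probabilities to her own. Envyfreeness implies equal treatment.

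### 3.2 Pointers

Given $A$ and $\succ$, an object $y\in A_i$ *points* to an object $x\notin A_i$ if $x\succ_i y$. We write $y\to x$. All lemmas are proved in the appendix.

**Lemma 1.**

(a) A mechanism is monotone if and only if $\pi(A\mid\succ')\ge\pi(A\mid\succ)$ whenever every pointer of $A$ at $\succ'$ is also a pointer at $\succ$. In that case $\pi(A\mid\succ)$ depends only on $A$ and its pointers.

(b) An allocation is efficient if and only if its pointers form no cycle and none leads to an unassigned object.

(c) A monotone mechanism that gives each agent at most one object is strategyproof.

Agent $i$ *contests* $j$ if an object of $A_i$ points to an object of $A_j$. These arcs $(i,j)$ form the *contest graph* on the agents with nonempty bundles. A *leaf* is a vertex with no incoming arc. The transitive closure of the graph is the *contest order*.

We call $A$ *serial* at $\succ$ if its contest graph is acyclic and no pointer leads to an unassigned object. Equivalently, the agents can be ordered so that each takes her $|A_i|$ best remaining objects. The serial allocations are thus the outcomes of serial dictatorship quota mechanisms.

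In a *block profile* for a serial allocation, each agent ranks first the bundles of the agents she reaches in the contest graph, and then her own bundle. Passing to it keeps the contest order and can only add pointers.

A mechanism is *coarse* if it chooses only serial allocations, and the probability of a serial $A$ depends only on $A$ and its contest order.

## 4 Allocation Mechanisms

### 4.1 Drafts

The *record* $\rho(A)$ at a profile lists the bundle sizes and, for each $i$ and $t\le|A_i|$, the agents to whose objects the $t$th best object of $A_i$ points. It contains no object names.

**Definition 3 (Uncontested Draft).** Start from the empty allocation. At each step, draw from a distribution $\nu(\cdot\mid\rho)$ that depends only on the current record. The draw is either "stop" or an agent whom nobody contests. A drawn agent takes her best remaining object.

Let $y_i$ be the worst object of $A_i$ for agent $i$. The draft only reaches allocations with no pointer to an unassigned object. It can enter such an allocation $A$ only from $A-y_i$, where $i$ is a leaf. Moreover, $\rho(A)$ and $i$ determine $\rho(A-y_i)$. Hence the probability of passing through $A$ is a function $W$ of the record, with $W(\emptyset)=1$ and

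$$W(\rho(A))=\sum_{\text{leaves } i}W(\rho(A-y_i))\,\nu(i\mid\rho(A-y_i)).\tag{1}$$

An uncontested draft is neutral. It is ex post efficient because every pointer leads to an object picked earlier.

### 4.2 Sequential Mechanisms

**Definition 4 (Random Sequential Dictatorship).** Start from the empty allocation. At each step, draw from a distribution that depends only on the current allocation and its contest order. The draw is either "stop" or a pair $(i,k)$, where $i$ has no objects and at least $k\ge1$ objects remain. Agent $i$ then takes her $k$ best remaining objects.

These mechanisms are ex post efficient. They are strategyproof, because an agent's report has no effect before her only turn. They are coarse, by the recursion (1) with whole bundles removed in place of single objects.

A draft or sequential dictatorship need not be monotone. The following monotone examples show why both definitions are needed.

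**Example 1.** Take four agents and four objects, one for each agent. A fair coin orders agents 1 and 2, who pick first. If one contests the other, agent 3 picks before agent 4. Otherwise a fair coin orders 3 and 4. A serial allocation in which 1 and 2 contest neither 3 nor 4 has probability

$$\tfrac12[\text{3 does not contest 4}]+\tfrac12[\text{4 does not contest 3}]\,[\text{no arc joins 1 and 2}].$$

So the mechanism is monotone and neutral. It is not a fixed lottery over serial dictatorships. Under a common ranking 3 always precedes 4, yet at other profiles 3 may contest 4.

**Example 2.** Take three agents and three objects. A fair coin orders agents 1 and 2, who pick once each. If one contests the other, agent 3 gets the last object. Otherwise a fair coin gives it to agent 1 or 3. Every possible allocation has probability $1/2$ and keeps it when pointers are deleted, so this draft is monotone. It is not strategyproof. By avoiding agent 2's favorite, agent 1 raises her expected number of objects from $1$ to $3/2$.

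## 5 Uncontested Draft Mechanisms

We state three lemmas before the characterization.

**Lemma 2.** Let $\pi$ be monotone and ex post efficient. Each operation below preserves these properties, and preserves neutrality and strategyproofness when $\pi$ has them.

(a) *Averaging:* $\bar\pi(A\mid\succ)=\frac1{m!}\sum_\phi\pi(\phi A\mid\phi{\succ})$, summed over the permutations of $M$. The result is neutral. If it is coarse, so is $\pi$.

(b) *Completion:* give the unassigned objects to a new agent $0$, whose report is ignored.

(c) *Restriction* of a complete $\pi$ to $Z\subseteq M$: each agent inserts her ranking of $Z$ at a fixed place in her own fixed ranking of $M\setminus Z$, and only the allocation of $Z$ is recorded.

In the next two lemmas, $\pi$ is complete, monotone, neutral and ex post efficient. A *zigzag* is a path $z\to y\to x$ whose two ends are distinct objects of one bundle.

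**Lemma 3.** An allocation with a zigzag has probability zero.

Call a profile *closed* for $A$ if $y_i\to y_j$ whenever $i$ contests $j$. Let $\succ^i$ be the profile obtained by moving $y_i$ to the bottom of every ranking.

**Lemma 4.** If $|A|=m$ and $\succ$ is closed for $A$, then
$$\pi(A\mid\succ)\ge\sum_{\text{leaves }i}\pi(A\mid\succ^i).$$
Equality holds if no bundle has more than one object.

**Theorem 1.** Under lexicographic preferences, a monotone mechanism is neutral and ex post efficient if and only if it is an uncontested draft.

*Proof.* Section 4.1 gives one direction. For the other, first let $\pi$ be complete. We use induction on $m$, the case $m=0$ being trivial.

Fix an object $z$, and restrict $\pi$ to $M-z$ with $z$ ranked last by everyone. By induction this restriction is an uncontested draft, with rule $\nu$ and weights $W$. For an allocation $H$ of all of $M-z$, let $b_i$ be the probability that $\pi$ chooses $H$ and gives $z$ to $i$. Then $\sum_ib_i=W(\rho(H))$.

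We claim that $b_i$ depends only on the record. To *saturate* a profile, let each agent go through her objects from best to worst. Before each one, she lists all bundles into which it points that she has not yet listed. This keeps the record and can only add pointers. So each $b_i$ weakly falls while their sum stays fixed, and none of them changes. Saturated allocations with the same record have the same pointers up to renaming objects. Neutrality now gives the claim.

If some agent contests $i$ in $H$, then giving $z$ to $i$ creates a zigzag, so $b_i=0$ by Lemma 3. Hence
$$\nu(i\mid\rho)=b_i(\rho)/W(\rho)$$
extends the draft by one pick. Records with $W(\rho)=0$ are never reached. Call the resulting draft on $M$ $\pi^*$.

Take any $A$ with $|A|=m$ and any profile $\succ$. Its saturation $\hat\succ$ is closed for $A$. By monotonicity, Lemma 4, neutrality and (1),

$$\pi(A\mid\succ)\ \ge\ \pi(A\mid\hat\succ)\ \ge\sum_{\text{leaves }i}\pi(A\mid\hat\succ^i)=\sum_{\text{leaves }i}b_i(\rho(A-y_i))=\pi^*(A\mid\succ).$$

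Both ends sum to one over $A$, so $\pi=\pi^*$. In particular, at every profile,

$$\pi(A\mid\succ)=\sum_{\text{leaves }i}\pi(A\mid\succ^i).\tag{2}$$

For a general $\pi$, apply this argument to its completion. There, and in all its restrictions, nobody ever contests agent $0$. So $b_i=0$ for $i\ne0$ whenever agent $0$ holds an object of $H$. Once drawn, agent $0$ therefore takes everything that remains. Drawing her amounts to stopping. ∎

**Corollary 1.** Under lexicographic preferences, a monotone, ex post efficient mechanism chooses only serial allocations.

*Proof.* Its average is an uncontested draft. The last picker in such a draft is a leaf, so no pick creates a cycle in the contest graph. Finally, $\pi\le m!\,\bar\pi$. ∎

For instance, when all agents share one ranking, every bundle is an interval of that ranking with probability one.

## 6 Random Sequential Dictatorship Quota Mechanisms

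Strategyproofness removes the second turns seen in Example 2.

**Lemma 5.** A monotone, ex post efficient and strategyproof mechanism is coarse.

**Lemma 6.** A coarse mechanism is a random sequential dictatorship if at least one of the following holds:

(i) it is neutral;

(ii) it is anonymous;

(iii) it never chooses an allocation in which two agents hold exactly one object each.

In cases (i) and (ii), the drawing rule can be taken to have the same symmetry.

The two lemmas together give the next theorem.

**Theorem 2.** Under lexicographic preferences, let $\pi$ be a monotone mechanism satisfying (i), (ii) or (iii). Then $\pi$ is strategyproof and ex post efficient if and only if it is a random sequential dictatorship.

In the anonymous case, each dictator is drawn uniformly from the agents not yet served. Only the quotas and the time of stopping are left to the planner.

Case (i), together with Lemmas 1(c) and 2(a), gives a counterpart for objects of Bade's theorem [3].

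**Corollary 2.** Take any deterministic, strategyproof, non-bossy and efficient mechanism that gives each agent one object. Relabeling the objects uniformly at random turns it into a random sequential dictatorship.

With fixed quotas, we can drop both strategyproofness and symmetry.

**Theorem 3.** Fix positive integers $q_1,\dots,q_n$ with sum at most $m$, and let preferences be lexicographic. If at most one $q_i$ equals $1$, then every monotone, ex post efficient mechanism that always gives $q_i$ objects to each agent $i$ is a random sequential dictatorship. If two quotas equal $1$, this fails.

*Proof.* By Lemmas 2(a) and 6, it suffices to show that $\bar\pi$ is coarse.

Choose disjoint sets $Z,B_1,\dots,B_n$ with $|Z|=n$ and $|B_i|=q_i-1$. Let agent $i$ rank $B_i$ first and $Z$ next, and vary only the rankings of $Z$. By Corollary 1, each agent $i$ gets $B_i$ and one object of $Z$. This defines a monotone, neutral and ex post efficient mechanism $\sigma$ on $Z$.

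By Lemma 1(c) and Theorem 2, $\sigma$ is a random sequential dictatorship. Its rule can be taken neutral, so it depends only on the agents already served and their contest order. Let $\pi^*$ use this rule on $M$, with quota $q_i$ for agent $i$.

Let $A$ be serial, with bundle sizes $q_i$ and contest graph $D$. Move $A_i-y_i$ to the top of each ranking $\succ_i$. This can only delete pointers, and it keeps $D$. Now only the worst object of each bundle has pointers. The record is therefore that of an allocation underlying $\sigma$ with contest graph $D$. By Theorem 1, its probability under $\bar\pi$ equals the probability of that allocation under $\sigma$, which is $\pi^*(A\mid\succ)$. Monotonicity gives $\bar\pi\le\pi^*$. Both sum to one, so $\bar\pi=\pi^*$, which is coarse.

Now let $q_1=q_2=1$ and fix an object $a$. Agents 1 and 2 take their favorites if these differ. A common favorite goes to agent 1 if it is $a$ and to agent 2 otherwise, and the loser takes her second choice. The others then pick in a fixed order. This mechanism is monotone and efficient. Under a common ranking, the recipient of the top object depends on which object it is. That is impossible in a random sequential dictatorship. ∎

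## 7 Random Serial Dictatorship Quota Mechanisms

Fix $k,r\ge1$ with $r\le n$ and $rk\le m$. RSDQ with $r$ quotas equal to $k$ draws an ordered list of $r$ agents uniformly, and each in turn takes her $k$ best remaining objects.

The following lemma is essentially Basteck's theorem [4]. His main statement imposes equal treatment on entire allocations, so we include a proof for the weaker form used here.

**Lemma 7.** Suppose that there are $r\le n$ objects and all are assigned, at most one to each agent. A monotone, ex post efficient mechanism that treats equals equally is RSD.

**Theorem 4.** Under lexicographic preferences, consider the mechanisms that always give $k$ objects to each of $r$ agents and nothing to the others. RSDQ is the only one that is monotone, ex post efficient and treats equals equally. Equal treatment may be replaced by envyfreeness.

*Proof.* RSDQ is a lottery over serial dictatorships, so it is monotone and ex post efficient. It is envyfree by [13].

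Let $\pi$ have the three properties, and let $A$ be serial at $\succ$ with the required bundle sizes. Consider the profiles in which everyone ranks the $r$ bundles of $A$ first, each as an unbroken block with a fixed internal order. By Corollary 1, $\pi$ assigns whole blocks at these profiles. Treating blocks as objects, Lemma 7 shows that $\pi$ equals RSDQ there.

One of these profiles is a block profile $\succ'$ for $A$ at $\succ$. Since RSDQ is coarse,
$$\pi(A\mid\succ)\ge\pi(A\mid\succ')=\mathrm{RSDQ}(A\mid\succ')=\mathrm{RSDQ}(A\mid\succ).$$
Summing over $A$ gives equality. ∎

A strict preference over bundles of a given size is *responsive* if, for some ranking of the objects, replacing an object by a better one always improves the bundle.

**Corollary 3.** Theorem 3, and Theorem 4 with equal treatment, hold on every domain of responsive preferences that contains the lexicographic ones. Here efficiency and monotonicity refer to bundles of the prescribed sizes, and the empty bundle is worst.

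*Proof.* The parts of Lemma 1 that derive conditions on pointers from efficiency and monotonicity use only exchanges that preserve bundle sizes. So on lexicographic profiles, $\pi$ equals the dictatorship $\pi^*$ given by the relevant theorem.

Let $A$ be serial at a responsive profile $\succ$, and let $\succ'$ be a lexicographic block profile for it. A bundle of the same size that $i$ prefers to $A_i$ contains an object to which $A_i$ points. She therefore also prefers it at $\succ'$. Hence $\pi(A\mid\succ)\ge\pi(A\mid\succ')=\pi^*(A\mid\succ)$, and summing gives equality.

RSDQ and the counterexample in Theorem 3 remain monotone and ex post efficient on these domains. ∎

## 8 Discussion

Under the hypotheses of Theorems 2 and 3, randomization lets the planner draw the dictators and their quotas adaptively, and nothing more. Theorem 4 answers the question of Hosseini and Larson for monotone mechanisms with equal quotas. For unequal quotas, Theorem 2 describes the anonymous, strategyproof alternatives to RSDQ within the monotone, ex post efficient class.

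With equal treatment as the fairness condition, strategyproofness cannot replace monotonicity in Theorem 4, for any $k$. The following example is in the spirit of [5,10]. Take $n=r=5$ and six blocks $a,b,x,x',y,y'$ of size $k$. Fix four reports for agents 1–4, beginning
$$(a,x,x'),\quad(a,x',x),\quad(b,y,y'),\quad(b,y',y).$$
Run RSDQ with one change. When these reports are made and agent 5 is drawn last, condition the order on the event that 1 precedes 2 if and only if 3 precedes 4.

The lotteries of agents 1–4 are unchanged, and agent 5 cannot influence what is offered to her. Her lottery is also unchanged if she copies one of the four reports. So strategyproofness, ex post efficiency and equal treatment all hold. But with the ranking $(x,y,x',y',\dots)$ she never gets $y$ when last, whereas under RSDQ she gets it a quarter of the time.

We leave open the general asymmetric case in which several agents receive single objects. A classification there must include the trading cycles mechanisms of [19].

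## A Missing Proofs

### A.1 Proof of Lemma 1

(a) We have $y\to x$ exactly when $A_i-y+x\succ_iA_i$. Also, $X\succ_iA_i$ exactly when there is an $x\in X\setminus A_i$ to which every object of $A_i\setminus X$ points. So the pointers shrink exactly when the sets of preferred bundles shrink.

(b) Trading along a cycle, or along a pointer to an unassigned object, is a Pareto improvement that preserves bundle sizes.

Conversely, suppose that $B$ dominates $A$, that $|B|=|A|$, and that no pointer leads to an unassigned object. The set $L=\bigcup_i(A_i\setminus B_i)$ is nonempty. Each $y\in A_i\setminus B_i$ points to some $x\in B_i\setminus A_i$. This $x$ is assigned in $A$, so it lies in $L$. Hence $L$ contains a cycle.

(c) Suppose an agent swaps adjacent objects $x,y$, demoting $x$. By (a), her lottery changes only by moving probability from $x$ to $y$. Every misreport is reached by adjacent swaps that each demote the truly better object. ∎

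### A.2 Proof of Lemma 2

(a) The properties survive renaming and mixing. Suppose $\bar\pi$ is coarse. Since $\pi\le m!\,\bar\pi$, the mechanism $\pi$ chooses only serial allocations. Passing to a block profile weakly lowers every term of the average and keeps the average, so it keeps every term. The pointers at a block profile are determined by $A$ and the contest order.

(b) Nobody points to the objects of agent $0$, so they lie on no cycle. The other properties are immediate.

(c) Pointers involving $M\setminus Z$ do not depend on the rankings of $Z$, so monotonicity holds term by term. Acyclicity and neutrality pass to $Z$. If $\pi$ is strategyproof, the expected number of objects that an agent receives from above $Z$ does not depend on her ranking of $Z$. Subtracting this number gives strategyproofness on $Z$. ∎

### A.3 Test Profiles

Lemmas 4 and 6 use a common construction. Let $\pi$ be ex post efficient, with $\pi(B\mid\succ)$ depending only on $B$ and its pointers.

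A *test* consists of a nonempty set $S$ of agents, a set $Y$ of objects, and, for each $k\in S$, a list $L_k$ of objects and an ordered pair from $Y\setminus L_k$. For $F\subseteq S$, define the profile $\succ_F$ as follows.

- Agent $k\in S$ ranks $L_k$, then her pair (reversed if $k\in F$), then the rest of $Y$, then all other objects.
- Agents outside $S$ rank $Y$ first.

All unspecified orders are fixed. Put
$$\Delta(B)=\sum_{F\subseteq S}(-1)^{|F|}\pi(B\mid\succ_F).$$
Since probabilities sum to one, $\sum_B\Delta(B)=0$. If $\Delta(B)\ne0$, then $B$ has two properties.

**(T1)** Each $k\in S$ holds exactly one object of her pair. Otherwise reversing her pair changes no pointer, and the terms cancel.

**(T2)** Each $x\in L_k\setminus Y$ is held by an agent of $S$ whose list contains it. Otherwise the pair object held by $k$ points to $x$, and $x$ is unassigned or points back. Then $B$ is inefficient at every $\succ_F$.

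The *$(i,j)$-test* has $Y=\{y_k:k\in S\}$. Agent $i$ has the pair $(y_i,y_j)$, and every other $k\in S$ has the pair $(y_k,y_i)$. By (T1), if $\Delta(B)\ne0$, then $i$ and $j$ hold one each of $y_i,y_j$, and every other $k\in S$ holds $y_k$.

We also need an identity. For a loopless digraph $D$ on $S$, let $D^l$ be $D$ with all arcs out of $l$ added. Given a function $f$ on digraphs, put
$$h(D)=f(D)-\sum_{l\in S}f(D^l).$$
Choose an arc $e_k\notin D$ out of each $k\in S$, and let $e_F=\{e_k:k\in F\}$. The graph $(D+e_F)^l$ does not depend on whether $l\in F$. So if $h$ vanishes on all proper supergraphs of $D$, then

$$\sum_{F\subseteq S}(-1)^{|F|}f(D+e_F)=\sum_{F\subseteq S}(-1)^{|F|}h(D+e_F)=h(D).\tag{3}$$

### A.4 Proof of Lemma 4

This proof uses Lemma 3 only when some bundle has at least two objects. The proof of Lemma 3 uses only the other case, so there is no circularity.

Let $S$ be the set of agents with nonempty bundles, and let $D_0$ be the contest graph. For $D\supseteq D_0$ and each $(k,l)\in D\setminus D_0$, raise $y_l$ to just above $y_k$ in the ranking of $k$. Let $f(D)$ be the probability of $A$ at the resulting profile.

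Since $\succ$ is closed, $y_k\to y_l$ for every arc $(k,l)$ of $D$. Hence $f(D)=0$ for cyclic $D$. In particular, $f(D_0^l)=0$ unless $l$ is a leaf. For a leaf $l$, monotonicity gives $f(D_0^l)\ge\pi(A\mid\succ^l)$, with equality if no bundle has more than one object. It therefore suffices to prove that $h(D_0)=0$.

Suppose not, and take a maximal $D\supseteq D_0$ with $h(D)\ne0$. Then $D$ is acyclic, and no vertex has arcs to all the others. Let $i$ be a leaf of $D$. Let $j$ be a second leaf if there is one, and otherwise any other vertex with $(i,j)\notin D$.

Run the $(i,j)$-test, where $L_k$ is the part of $k$'s ranking above $y_k$ in the profile defining $f(D)$. Let $\Delta(B)\ne0$.

If $i$ is the only leaf, then $D$ has a path $i,k_1,\dots,k_s,j$ with $s\ge1$. If $i$ held $y_j$ in $B$, there would be a cycle
$$y_j\to y_{k_1}\to\dots\to y_{k_s}\to y_j.$$
So in this case every $k\in S$ holds $y_k$. In both cases, therefore, every non-leaf $k$ holds $y_k$.

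Next, suppose that some $x\in A_k-y_k$ is held in $B$ by $l\ne k$. By (T2), $x\in L_l$, so $l$ contests $k$ in $A$ at $\succ$. Thus $k$ is not a leaf and holds $y_k$. Closedness gives $y_k\in L_l$. If $y$ is the pair object held by $l$, then $y\to y_k\to x$ is a zigzag at every $\succ_F$. By Lemma 3, $\Delta(B)=0$, a contradiction.

Hence $B=A$, or $j$ is a leaf and $B$ is the allocation $A'$ obtained from $A$ by exchanging $y_i$ and $y_j$. By (3), $\Delta(A)=h(D)$.

If $j$ is a leaf, then neither $y_i$ nor $y_j$ occurs in any list. Exchange their names. This turns $A'$ into $A$, and turns the test into the $(j,i)$-test with the pairs of both $i$ and $j$ reversed. The two sign changes cancel, so neutrality and (3) give $\Delta(A')=h(D)$.

Thus $\sum_B\Delta(B)$ equals $h(D)$ or $2h(D)$. This sum is zero, a contradiction. ∎

### A.5 Proof of Lemma 3

Let $A$ have a zigzag $c\to b\to a$, with $a,c\in A_i$ and $b\in A_j$. Restrict $\pi$ to $Z=\{a,b,c\}$, with each agent $k$ ranking exactly $A_k\setminus Z$ above $Z$. When everyone ranks $Z$ as $abc$, the only pointers of $A$ are $c\to b$ and $b\to a$.

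In the restricted mechanism at this common ranking, let $p(uvw)$ be the probability that $a,b,c$ go to agents $u,v,w$. By monotonicity, it suffices to prove that $p(iji)=0$.

Keep all agents except $j$ at $abc$. Sum the probabilities of all allocations over the six rankings of $j$, each with the sign of its permutation. The total is zero.

Allocations in which $j$ holds nothing or everything cancel. In any other allocation, there is one object $o$ such that $j$ holds only $o$ or everything except $o$. If she ranks $o$ first or last, swapping the other two objects changes the sign and no pointer, so these terms cancel. The terms with $o$ in the middle remain. Below, $k$ and $l$ denote agents other than $j$.

*Case $o=a$, with rankings $bac$ (sign $-$) and $cab$ (sign $+$).* Efficiency forces $j$ to hold $b$ and $c$. The only pointer is $c\to a$ or $b\to a$, respectively. These terms cancel by neutrality.

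*Case $o=b$, with rankings $abc$ (sign $+$) and $cba$ (sign $-$).* At $cba$ every such allocation has a cycle. The contribution is
$$\sum_k\big(p(kjk)+p(jkj)\big)+\sum_{k\ne l}p(kjl).$$

*Case $o=c$, with rankings $acb$ (sign $-$) and $bca$ (sign $+$).* Efficiency forces $j$ to hold $c$. If one agent holds both $a$ and $b$, the terms cancel by neutrality. Otherwise let $k$ hold $a$ and let $l\ne k$ hold $b$. At $acb$ the leaves are $j$ and $l$. The equality in Lemma 4 and neutrality give the probability $p(klj)+p(kjl)$. At $bca$ the only leaf is $j$, and the probability is $p(klj)$. The contribution is $-\sum_{k\ne l}p(kjl)$.

Adding the cases gives $\sum_k(p(kjk)+p(jkj))=0$. All terms are nonnegative, so $p(iji)=0$. ∎

### A.6 Proof of Lemma 5

By Lemma 2, we may assume that $\pi$ is neutral and complete. In the completion we let agent $0$ rank her own objects first, so that she adds no arcs. By Corollary 1, only serial allocations are chosen. We use induction on $m$, the case $m=0$ being trivial.

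Let $A$ be serial at $\succ$, let $i$ be a leaf, and put $z=y_i$. Let $\succ^{[i]}$ be obtained by moving all of $A_i$ to the bottom of every ranking, with $z$ last. We claim that
$$\pi(A\mid\succ^i)=\pi(A\mid\succ^{[i]}).$$

Start at $\succ^i$. The other agents can move $A_i$ to the bottom, in any order, without changing the pointers of $A$. Suppose $i$ ranks some $y\in A_i$ immediately above some $x\notin A_i$. Let the others' rankings end with $y,z$, and let $i$ swap $y$ and $x$. Consider the allocations that give her $z$.

- Those giving her both or neither of $x,y$ keep their probabilities.
- Those giving her $x$ but not $y$ have the zigzag $z\to y\to x$ both before and after the swap. They have probability zero.
- Those giving her $y$ but not $x$, including $A$, weakly lose probability.

By strategyproofness, her probability of $z$ is unchanged. So $A$ loses nothing. Repeating such swaps proves the claim.

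Now let $\succ'$ be a block profile for $A$, and compare $\succ^{[i]}$ with $\succ'^{[i]}$. Both rank $z$ last, and $A-z$ has the same contest order at both. By induction, the restriction to $M-z$ gives $A-z$ the same probability at both. That probability is a sum over the recipient of $z$, and each term is weakly smaller at $\succ'^{[i]}$. So every term is unchanged, and
$$\pi(A\mid\succ^{[i]})=\pi(A\mid\succ'^{[i]}).$$
Summing over the leaves and using (2) gives $\pi(A\mid\succ)=\pi(A\mid\succ')$. ∎

### A.7 Proof of Lemma 6

Write $g(A,D)$ for the probability of $A$ when its contest graph is $D$ and no pointer leads to an unassigned object. It depends only on $A$ and the transitive closure of $D$, and is zero for cyclic $D$.

We use induction on the largest size $t$ of an allocation that is ever chosen. If $t=0$, the mechanism stops at once. Let $t\ge1$.

**Step 1: if $|A|=t$, then $g(A,D)=\sum_l g(A,D^l)$.** Here $l$ ranges over the set $S$ of agents with nonempty bundles. Only leaves contribute to the sum.

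Let $h(A,D)$ be the left side minus the right side. It depends on $D$ only through its closure. It vanishes if $D$ is cyclic. It also vanishes if $D$ is acyclic with a single leaf, since that leaf reaches every other vertex.

Suppose $h\not\equiv0$. Call $(A,D)$ *extremal* if $|A|=t$, $h(A,D)\ne0$, and $D$ has as many arcs as possible among such pairs. Then $D$ is acyclic and transitive, and has at least two leaves.

Take an extremal pair, a leaf $i$, and $j\in S-i$ with $(i,j)\notin D$. Choose *any* objects $y_k\in A_k$ for $k\in S$. Run the $(i,j)$-test in which $L_k$ lists $A_k-y_k$ and then the objects $y_l$ with $(k,l)\in D$.

If $\Delta(B)\ne0$, then (T1) and (T2) give each $k\in S$ the set $A_k-y_k$ and one object of $Y$. This accounts for $t$ objects, so nothing else is assigned. Thus $B$ is $A$, or the allocation $A'$ with $y_i$ and $y_j$ exchanged.

Let $D'$ be $D$ with every arc into $j$ redirected to $i$. It has as many arcs as $D$, and $j$ is one of its leaves. The contest graph of $A'$ is $D'$ when $F=\{i,j\}$. From there, reversing any agent's pair adds one new arc out of that agent. Applying (3) to both allocations gives

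$$h(A,D)+h(A',D')=0.\tag{4}$$

In particular, $(A',D')$ is extremal too.

Suppose a leaf $i$ of an extremal pair holds two objects $y,y'$. Let another leaf $j$ hold $u$. Consider the three allocations in which $j$ holds one of $u,y,y'$, agent $i$ holds the other two, and all else is as in $A$. Any two of them differ by an exchange between two leaves, for which $D'=D$. By (4), their three values of $h$ are pairwise opposite, hence zero. This is a contradiction. So *every leaf of every extremal pair holds exactly one object*.

We now reach a contradiction in each case.

*Case (i).* Let $j$ be a second leaf. Then $D'=D$, and neutrality gives $h(A',D)=h(A,D)$, contradicting (4).

*Case (ii).* Choose the extremal pair and the leaf $i$ so that $i$ has as few outgoing arcs as possible. Among the other vertices that $i$ does not reach, choose $j$ with no arc to another such vertex. Every out-neighbor of $j$ is then an out-neighbor of $i$. Since $j$ is a leaf of the extremal pair $(A',D')$, she holds one object and has at least as many out-neighbors as $i$. So $i$ and $j$ have the same out-neighbors. Hence $(A',D')$ is $(A,D)$ with the names of $i$ and $j$ exchanged. Anonymity now contradicts (4).

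*Case (iii).* Two leaves hold one object each, so $A$ is never chosen and $h(A,D)=0$.

**Step 2: if $|A|=t$ and $i$ is a leaf of an acyclic $D$, then $g(A,D^i)$ is unchanged when $A_i$ is replaced by any bundle of the same size that is disjoint from the other bundles.**

It suffices to replace one object $y_i\in A_i$ by an unassigned object $u$. Call the result $A'$. Use the test with the lists of Step 1 for the graph $D^i$, and with $Y=\{y_k:k\in S\}\cup\{u\}$. Give $i$ the pair $(y_i,u)$, and every other $k\in S$ the pair $(y_k,y_i)$.

If $\Delta(B)\ne0$, then, as before, each $k\in S$ holds $A_k-y_k$ and one pair object, and nothing else is assigned. Agent $i$'s pair object points to every $y_k$ with $k\ne i$. So $y_k$ is assigned, necessarily to $k$. Thus $B$ is $A$ or $A'$.

The allocation $A$ is efficient only for $F=\emptyset$, and $A'$ only for $F=\{i\}$. Hence $g(A,D^i)-g(A',D^i)=0$.

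**Step 3: removing the last dictator.** Let $|H|<t$, let $P$ be an acyclic contest order for $H$, and let $H_i=\emptyset$. Define $c_i(H,P)$ as the value of $g$ when $i$ receives $t-|H|$ further objects, contests all other holders, and is uncontested. By Step 2, it does not matter which objects these are. Put
$$g'(H,P)=g(H,P)+\sum_{i:\,H_i=\emptyset}c_i(H,P),$$
and put $g'=0$ on allocations of size at least $t$.

Fix a profile. Deleting the bundle of a leaf gives a bijection between:

- pairs $(A,i)$ with $A$ serial, $|A|=t$ and $i$ a leaf;
- pairs $(H,i)$ with $H$ serial, $|H|<t$ and $H_i=\emptyset$.

The inverse lets $i$ take her $t-|H|$ best remaining objects. By Step 1, $g'$ therefore sums to one at every profile. It defines a coarse mechanism, which inherits whichever of (i), (ii) and (iii) holds. By induction, it is a random sequential dictatorship.

Modify its rule as follows. When it would stop at $(H,P)$, stop with probability $g(H,P)/g'(H,P)$. With probability $c_i(H,P)/g'(H,P)$, draw $(i,\,t-|H|)$ instead. Always stop once $t$ objects are assigned. By Step 1, the new rule produces $g$. The construction preserves the symmetry in cases (i) and (ii). ∎

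### A.8 Proof of Lemma 7

By Lemmas 1(c) and 5, the mechanism is coarse. Let $d(B,D)$ be its probability of $B$ minus that of RSD, when the pointers form the graph $D$ on the objects. Write $D(x)$ for the set of objects to which $x$ points.

The function $d$ vanishes on cyclic graphs, depends on $D$ only through its closure, and sums to zero at each profile. Suppose $d\not\equiv0$, and let $e$ be the largest number of arcs in a graph where it is nonzero. Such graphs with $e$ arcs are transitive.

**Step 1.** Let $D$ be acyclic and transitive, with $e$ arcs. In $B$, let $i$ hold an object $z$ with no incoming arc, and let $j$ hold either nothing or some $x\in D(z)$. We claim that exchanging the holdings of $i$ and $j$ leaves $d(B,D)$ unchanged.

Give $i$ and $j$ a common ranking in which exactly $D(z)$ precedes $z$ and, if $x$ exists, exactly $D(x)$ precedes $x$. Transitivity makes this possible. Let each other agent $k$ who holds an object $y_k$ rank $D(y_k)$ first and then the pair $(y_k,z)$. Let the remaining agents rank $z$ first.

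Sum $d$ over the allocations that give $z$ to $i$, and take the alternating sum over reversals of the pairs. As in (T1), only allocations giving each $y_k$ to $k$ survive. If $x$ exists, it must go to $j$, since any other holder creates the cycle $x\to z\to x$. Reversing any pair gives more than $e$ arcs. So the alternating sum is $d(B,D)$.

The same computation for $j$ gives the value at the exchanged allocation. Equal treatment makes the two sums equal, which proves the claim.

**Step 2.** Take $(B,D)$ with $e$ arcs and $d(B,D)\ne0$. Number the objects $1,\dots,r$ so that all pointers lead to smaller numbers. The *defect* of the holder of $s$ is $\delta=s-1-|D(s)|$, and she is *defective* if $\delta>0$. Choose $B$, $D$ and the numbering to minimize the sum of the numbers held by defective agents.

Let a defective holder of $s$ rank $D(s)$ in increasing order, then $s$, then the rest in increasing order. Let all other agents rank $1,2,\dots,r$.

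Let $\mathrm{pos}(x)$ be the position of $x$ in its holder's ranking. For a defective agent, $x-\mathrm{pos}(x)\le\delta$, with equality only if $x\in D(s)\cup\{s\}$. For the other agents, $x-\mathrm{pos}(x)=0$. So at this profile, the number of pointers of any allocation $B'$ is
$$\binom r2-\sum_x\big(x-\mathrm{pos}(x)\big)\ \ge\ \binom r2-\sum\delta\ =\ e.$$

If $d$ is nonzero at $B'$, equality must hold. Each defective agent then holds an object of $D(s)\cup\{s\}$ and has the same defect as before, and all pointers still lead to smaller numbers. By minimality, every defective agent keeps her object. So $B'$ only reassigns the remaining objects among the other agents, and every such reassignment has pointer graph $D$.

Let $L$ be the set of these remaining objects. It contains $1$, and each of its members points to all smaller numbers. Choose $z$ with no incoming arc that equals or points to $\max L$. By transitivity, $z$ points to all of $L-z$. The exchanges of Step 1 therefore generate all these reassignments, and each has the value $d(B,D)$. Their sum is nonzero, although $d$ sums to zero at every profile. This contradiction completes the proof. ∎
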